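# Fast Convergence without Mean-Field Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arieli and Young proved that, in a weakly acyclic population game, random interference with the players' information brings play close to Nash equilibrium in a time that does not grow with the population. This note gives a short, self-contained proof of their theorem. The states from which convergence is slow form a closed set that no better-reply path can leave, so weak acyclicity forces this set to be empty. The argument works directly with the finite population and rests on one formula, for the drift of a squared distance.

## 1 Overview

A large population that learns by making better replies may never approach equilibrium, or may do so only after a very long wait. This raises two questions. When is the wait bounded independently of the size of the population? And what is needed to prove such a bound?

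For general games there are obstacles both to convergence (Hart and Mas-Colell [9, 2003]) and to speed (Hart and Mansour [8, 2010]). Arieli and Young [1, 2011, Theorem 1] obtained a positive answer to the first question for *weakly acyclic* population games, when the flow of information between strategies is disturbed by a random environment. Their later article [2, 2016] develops this theme and gives explicit bounds in terms of structural parameters of the game. The comparison made here is with the 2011 text, which contains the only proof of the theorem in this formulation that is known to me.

That proof makes the population follow a prescribed better-reply path. The path is first approximated by one that the revision protocol generates under a Lipschitz control. A Brownian limit and the support theorem for Brownian motion then show that the environment can track the control. Next, the mean-field approximation of Benaïm and Weibull [5, 2003] is extended to a changing environment, and finally the errors are combined. For an infinite population, Benaïm, Le Borgne, Malrieu and Zitt [4, 2015, Theorem 3.4] prove a related path-following result for randomly switched vector fields.

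The purpose of this note is to show that none of these approximations is needed. It is enough to examine a single short time interval, over which the environment favours a single change of strategy. The tools are the forward equation of a finite Markov chain, the Markov property, Markov's inequality and compactness.

The geometric idea is classical. Testing invariance at nearest points, as in Lemma 2(i), is due to Bony [7, 1969] (see also Redheffer [11, 1972]), and Lemma 4 is modelled on his argument for the propagation of maxima. Steering by squared distance goes back to Blackwell [6, 1956] and to Krasovskii and Subbotin [10, 1988]. Averboukh [3, 2014] applies it to finite-population chains, with an estimate similar to Lemma 2(ii). From Arieli and Young I retain the use of a finite cover and the division of the problem into reaching a basin and remaining near it. The contribution here is to apply Bony's test to the set of states at which a hitting-time bound, uniform in the population size, fails.

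## 2 Population Games and Weak Acyclicity

The model is that of [1]. A game $\Gamma$ has finitely many populations $p$, each with a finite strategy set $S^p$. The state space $X\subset\mathbb R^n$ is the product of the corresponding simplices, and the payoffs $F_i^p:X\to\mathbb R$ are Lipschitz. Distances in $X$ are Euclidean, and interiors and neighbourhoods are relative to $X$. Let $E$ be the set of Nash equilibria, and let $E^\epsilon=\{x\in X:\operatorname{dist}(x,E)<\epsilon\}$.

A *revision protocol* $\rho$ consists of Lipschitz functions $\rho_{ij}^p(\pi_i,\pi_j)\ge0$ that are positive exactly when $\pi_j>\pi_i$. Call a triple $\sigma=(p,i,j)$, with $i\ne j$ in $S^p$, a *switch*, and let $d$ be the number of switches. Writing $e_i^p$ for the unit vectors, put

$$
v_\sigma=e_j^p-e_i^p,\qquad
r_\sigma(x)=x_i^p\,\rho_{ij}^p\big(F_i^p(x),F_j^p(x)\big),\qquad
g_\sigma(x)=x_i^p\,\big[F_j^p(x)-F_i^p(x)\big]_+ .
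$$

The functions $r_\sigma$ and $g_\sigma$ are Lipschitz and nonnegative, and they are positive at the same states. At those states $\sigma$ is said to be *active*. Fix a constant $M>0$.

**Definition 1.** A *better-reply path* is a Lipschitz map $z:[0,T]\to X$ such that, for almost every $t$,

$$
\dot z(t)=\sum_\sigma\theta_\sigma(t)\,g_\sigma(z(t))\,v_\sigma
\quad\text{for some }\theta(t)\in[0,M]^d. \tag{1}
$$

**Definition 2.** The *$\delta$-basin* of an equilibrium consists of the states from which every better-reply path remains within $\delta$ of that equilibrium. The game is *weakly acyclic* if, for each $\delta>0$, every state is the start of a better-reply path that ends in the interior of the $\delta$-basin of some equilibrium.

## 3 Environmental Interference and Fast Convergence

The *environment* $\alpha(t)\in[0,1]^d$ has one coordinate for each switch. Each coordinate has an independent Poisson clock of rate $a$. When the clock rings, a fair coin moves the coordinate up or down by $h=1/\sqrt a$. A step that would leave $[0,1]$ is cancelled. (This follows the verbal description in [1, Section 7]. Shortening such steps instead would not affect the results.)

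With $N$ agents in each population, the state $X(t)=X_a^N(t)$ lies in $\chi^N=\{x\in X:Nx\in\mathbb Z^n\}$. Given the path of the environment, it jumps

$$
\text{from } x \text{ to } x+v_\sigma/N \quad\text{at rate}\quad N\alpha_\sigma(t)\,r_\sigma(x).
$$

The pair $(\alpha(t),X(t))$ is a Markov jump process. An *initial condition* is any point of $[0,1]^d\times\chi^N$.

**Definition 3.** The process exhibits *fast convergence with precision $\epsilon$* if there are $L>0$ and $N_0$ such that, for all $N\ge N_0$, all initial conditions and all $t\ge0$,

$$
\mathbb P\left(\frac1L\int_t^{t+L}\mathbf 1_{E^\epsilon}(X(s))\,ds>1-\epsilon\right)>1-\epsilon. \tag{2}
$$

**Theorem 1** (Arieli and Young). *Let $\Gamma$ be weakly acyclic, let $\rho$ be a revision protocol, and let $\epsilon>0$. If $a$ is sufficiently large, then $X_a^N(t)$ exhibits fast convergence with precision $\epsilon$.*

**Remark 1.** The theorem allows $L$ and $N_0$ to depend on $a$. In fact one pair $(L,N_0)$ serves for all sufficiently large $a$. This refinement is proved at the end of the Appendix and is not used for Theorem 1.

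## 4 Informal Sketch of the Proof

Take as a target the closure $B$ of the union of the basins. Suppose that there are "slow" states, near which the chance of reaching $B$ in bounded time is not bounded below as $N$ grows. Consider an open ball that contains no slow state but has a slow state $y$ on its boundary. If a switch active at $y$ pointed into the ball, the environment could favour it for a moment. The population would then enter the ball with probability bounded away from zero, and $y$ would not be slow.

Thus no active switch points out of the slow set, and it follows that no better-reply path leaves it. By weak acyclicity the slow set is empty. The target $B$ has the same geometric property, and this keeps the population near $B$ once it arrives.

The formal proof uses two definitions and four lemmas, which are proved in the Appendix. Throughout, $C$ denotes a positive constant that depends only on $\Gamma$, $\rho$ and $M$, and may change from line to line.

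The first lemma is the only fact about the random walk that is needed. Let $\mathbf 1_\sigma\in[0,1]^d$ have $1$ in coordinate $\sigma$ and $0$ elsewhere, and define the event

$$
H(\sigma,t)=\left\{\int_0^t\|\alpha(s)-\mathbf 1_\sigma\|_\infty\,ds\le t^2\right\}.
$$

**Lemma 1.** *If $0<t\le1$ and $a\ge4/t^2$, there is $q>0$ such that $\mathbb P(H(\sigma,t))\ge q$ for all $\sigma$ and all $\alpha(0)$.*

**Definition 4.** A closed set $K\subseteq X$ is a *trap* if, whenever $x\in X$ and $y$ is a point of $K$ nearest to $x$,

$$
\langle x-y,v_\sigma\rangle\le0\quad\text{for every switch $\sigma$ active at } y. \tag{3}
$$

**Lemma 2.** *Let $K$ be a nonempty trap.*

*(i) A better-reply path that starts in $K$ stays in $K$.*

*(ii) If $X(0)\in K$, then $\mathbb E[\operatorname{dist}(X(t),K)^2]\le e^{Ct}/N$ for all $t\ge0$.*

**Lemma 3.** *For each $\delta>0$, the closure $B$ of the union of all the $\delta$-basins is a trap.*

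Fix such a set $B$, and let $\tau=\inf\{t\ge0:X(t)\in B\}$.

**Definition 5.** A set $V\subseteq X$ is *fast* if for every sufficiently large $a$ there is $k\ge1$ such that

$$
\mathbb P(\tau\le k)\ge1/k\quad\text{for all $N\ge k$ and all initial conditions with } X(0)\in V. \tag{4}
$$

A state is *slow* if it has no fast neighbourhood.

The set of slow states is closed and does not meet the interior of $B$. Since (4) remains true when $k$ is increased, a finite union of fast sets is fast. Therefore

$$
\text{every compact set that contains no slow state is fast.} \tag{5}
$$

**Lemma 4.** *The set of slow states is a trap.*

## 5 Proof of the Main Theorem

Take $\delta=\epsilon/2$ in the definition of $B$, so that $\operatorname{dist}(x,E)\le\epsilon/2$ for all $x\in B$.

By Lemmas 4 and 2(i), a better-reply path from a slow state visits only slow states, so it never enters the interior of $B$. Weak acyclicity therefore implies that there are no slow states. By (5), $X$ itself is fast.

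Fix a sufficiently large $a$, take $k$ as in (4) with $V=X$, and let $N\ge k$. The Markov property gives $\mathbb P(\tau>jk)\le(1-1/k)^j$ for all integers $j\ge1$. Hence there is a time $T>0$, independent of $N$ and of the initial condition, with $\mathbb P(\tau>T)\le\epsilon^2/4$. By the strong Markov property at $\tau$ and Lemmas 3 and 2(ii),

$$
\mathbb E\big[\operatorname{dist}(X(T),B)^2\,\mathbf 1_{\{\tau\le T\}}\big]\le e^{CT}/N.
$$

A state outside $E^\epsilon$ is at distance at least $\epsilon/2$ from $B$. So for $N\ge N_0=\max\{k,\,16e^{CT}/\epsilon^4\}$ and every initial condition,

$$
\mathbb P(X(T)\notin E^\epsilon)\le\frac{\epsilon^2}{4}+\frac{4e^{CT}}{\epsilon^2N}\le\frac{\epsilon^2}{2}.
$$

Restarting the process at time $s-T$ shows that $\mathbb P(X(s)\notin E^\epsilon)\le\epsilon^2/2$ for *every* $s\ge T$.

Now choose $L>2T/\epsilon^2$, and let $Y$ be the fraction of the window $[t,t+L]$ spent outside $E^\epsilon$. For every $t\ge0$,

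$$
\mathbb EY\le T/L+\epsilon^2/2<\epsilon^2 .
$$

Markov's inequality gives $\mathbb P(Y\ge\epsilon)<\epsilon$, which is (2). $\square$

## Appendix

Write $\mathbb P^\alpha$ and $\mathbb E^\alpha$ for probability and expectation given the path of the environment. Under $\mathbb P^\alpha$ the population is a finite Markov chain with piecewise constant rates. Its forward equation says that, for any function $f$,

$$
\mathbb E^\alpha f(X(t))=f(X(0))+\int_0^t\mathbb E^\alpha\big[G_{\alpha(s)}f(X(s))\big]\,ds, \tag{6}
$$

where $G_\beta f(w)=N\sum_\sigma\beta_\sigma r_\sigma(w)\,[f(w+v_\sigma/N)-f(w)]$. For the squared distance $f_x(w)=\|w-x\|^2$, expanding the square gives

$$
G_\beta f_x(w)=2\sum_\sigma\beta_\sigma r_\sigma(w)\Big(\langle w-x,v_\sigma\rangle+\frac1N\Big). \tag{7}
$$

**Proof of Lemma 1.** Consider the event that every clock rings exactly $\lceil1/h\rceil$ times in $[0,t^2/2]$ and never in $(t^2/2,t]$, and that the coins at these rings point up for $\sigma$ and down for every other switch. Its probability $q$ is positive and depends on neither $\sigma$ nor $\alpha(0)$. On this event $\|\alpha(s)-\mathbf 1_\sigma\|_\infty\le h\le t/2$ for $s\in[t^2/2,t]$. The integral in $H(\sigma,t)$ is then at most $t^2/2+t^2/2$. $\square$

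**Proof of Lemma 2.** Put $D(x)=\operatorname{dist}(x,K)^2$. Let $x\in X$, and let $y$ be a nearest point of $K$. By (3), $r_\sigma(y)\langle x-y,v_\sigma\rangle\le0$ for every $\sigma$. Since $r_\sigma$ is Lipschitz,

$$
r_\sigma(x)\langle x-y,v_\sigma\rangle\le\big(r_\sigma(x)-r_\sigma(y)\big)\langle x-y,v_\sigma\rangle\le C\,D(x). \tag{8}
$$

The same holds with $g_\sigma$ in place of $r_\sigma$. Note also that $D\le f_y$ everywhere, with equality at $x$.

(i) Along a better-reply path $z$, the function $D(z(t))$ is Lipschitz. Take a time at which it is differentiable and (1) holds, and put $x=z(t)$. Since $D\circ z$ touches $f_y\circ z$ from below at that time, their derivatives agree. By (1) and (8) for $g_\sigma$,

$$
\frac{d}{dt}D(z(t))=2\langle x-y,\dot z(t)\rangle\le C\,D(z(t)).
$$

Thus $e^{-Ct}D(z(t))$ is nonincreasing. It starts at zero, so it stays there.

(ii) By (7) and (8), $G_\beta D(x)\le G_\beta f_y(x)\le C(D(x)+1/N)$ for all $\beta\in[0,1]^d$. By (6), the function $u(t)=\mathbb E\,D(X(t))+1/N$ is absolutely continuous and satisfies $u'\le Cu$ almost everywhere. Since $u(0)=1/N$, it follows that $u(t)\le e^{Ct}/N$. $\square$

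**Proof of Lemma 3.** Let $\sigma=(p,i,j)$ be active at $y\in B$, and choose states $y_l\to y$, each in some $\delta$-basin. We have $y_i^p>0$ and $g_\sigma(y)>0$. So there is $\eta>0$ such that, for all large $l$, the segment $\{y_l+sv_\sigma:0\le s\le\eta\}$ lies in $X$ and $g_\sigma\ge\eta$ on it. Traversed with $\dot s=M\eta$, this segment is a better-reply path.

Better-reply paths can be concatenated, so none of them leaves a basin. Letting $l\to\infty$ gives $y+sv_\sigma\in B$ for $0\le s\le\eta$. If $y$ is a point of $B$ nearest to $x$, then $\|x-y-sv_\sigma\|^2\ge\|x-y\|^2$ for these $s$. Differentiating at $s=0$ gives (3). $\square$

**Proof of Lemma 4.** Let $K$ be the set of slow states, and suppose that (3) fails. Then there are $x\in X$, a nearest point $y\in K$, and a switch $\sigma$ with

$$
\gamma=r_\sigma(y)\langle x-y,v_\sigma\rangle>0.
$$

Put $f=f_x$. Apart from a term of size at most $C/N$, the right side of (7) is a Lipschitz function of $(\beta,w)$ that equals $-2\gamma$ at $(\mathbf 1_\sigma,y)$. Hence

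$$
G_\beta f(w)\le-2\gamma+C\big(\|\beta-\mathbf 1_\sigma\|_\infty+\|w-y\|+1/N\big). \tag{9}
$$

Let $0<t\le1$, $N\ge1/t$ and $\|X(0)-y\|<t^2$. Then $f(X(0))\le f(y)+Ct^2$. The population makes jumps of length $\sqrt2/N$ at total rate at most $CN$, so $\mathbb E^\alpha\|X(s)-y\|\le Ct$ for $s\le t$. Inserting (9) in (6) therefore gives

$$
\mathbb E^\alpha f(X(t))\le f(y)-2\gamma t+Ct^2\quad\text{on the event } H(\sigma,t). \tag{10}
$$

With $C$ as in (10), fix $t$ so small that $Ct\le\gamma$ and $\gamma t<f(y)$. This choice depends on neither $a$ nor $N$. Let

$$
W=\{w\in X:f(w)\le f(y)-\gamma t/2\}.
$$

On $H(\sigma,t)$, Markov's inequality and (10) give

$$
\mathbb P^\alpha(X(t)\in W)\ \ge\ c:=1-\frac{f(y)-\gamma t}{f(y)-\gamma t/2}\ >\ 0.
$$

Every point of the compact set $W$ is closer to $x$ than $y$ is. So $W$ contains no slow state, and by (5) it is fast. For any sufficiently large $a$, take $k$ from (4) for $W$, and take $q$ from Lemma 1. The Markov property at time $t$ gives

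$$
\mathbb P(\tau\le t+k)\ge qc/k
$$

for all $N\ge\max\{k,1/t\}$ and all initial conditions with $\|X(0)-y\|<t^2$. Thus the $t^2$-neighbourhood of $y$ satisfies (4), with $\max\{t+k,\,1/t,\,k/(qc)\}$ in place of $k$. This neighbourhood is fast, which contradicts $y\in K$. $\square$

The proof of Theorem 1 is now complete. It remains to justify the refinement.

**Proof of Remark 1.** It suffices to show that, for each $t\in(0,1]$, one value of $q$ works in Lemma 1 for all large $a$. One may then require $k$ in Definition 5 to be independent of $a$. The proof of Lemma 4 and Section 5 apply unchanged, and they produce $L$ and $N_0$ independent of $a$.

Put $b=5d/t^2$ and let $a\ge b^2$, so that $bh\le1$. Under a new measure $\mathbb Q$, keep the clocks, but let every coin point towards the corresponding coordinate of $\mathbf 1_\sigma$ with probability $(1+bh)/2$. Let $\xi(s)$ be the absolute value of one coordinate of $\alpha(s)-\mathbf 1_\sigma$. When $\xi\ge h$, the drift of $\xi^2$ under $\mathbb Q$ is at most

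$$
\tfrac a2(1-bh)(h^2+2h\xi)+\tfrac a2(1+bh)(h^2-2h\xi)=1-2b\xi .
$$

When $\xi<h$ it is at most $3/2$. In both cases it is at most $4-2b\xi$, so

$$
2b\,\mathbb E_{\mathbb Q}\int_0^t\xi(s)\,ds\le1+4t\le5.
$$

Summing over the $d$ coordinates and using Markov's inequality gives $\mathbb Q(H(\sigma,t))\ge1/2$.

The likelihood ratio $\Lambda$ of $\mathbb Q$ to $\mathbb P$ on $[0,t]$ is a product of factors $1\pm bh$, one for each ring. Under $\mathbb P$ these are independent with mean square $1+b^2/a$, and their number is Poisson with mean $a\,t\,d$. Hence $\mathbb E\Lambda^2=\exp(b^2td)$. By the Cauchy–Schwarz inequality,

$$
\mathbb P(H(\sigma,t))\ge\frac{\mathbb Q(H(\sigma,t))^2}{\mathbb E\Lambda^2}\ge\tfrac14\exp(-b^2td),
$$

which does not depend on $a$. $\square$
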